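# When Can Sparse Continuous Attention Be Trained? A Sharp Kernel Criterion and the Optimal Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel deformed exponential families (Moreno et al., 2021) give attention densities that vanish on parts of the domain. No gradient flows from those parts, so it is unclear whether training can recover a region that it has dropped. We answer this for gradient descent with a constant step size, entropy penalty and weight decay. We assume a smooth convex loss, value functions in the kernel's Hilbert space, fixed linearly independent input encodings, and locations in a ball of fixed dimension. The kernel is radial, with a nonincreasing spectral density $\rho$ that has a finite fourth moment. In this setting, gradient descent can be tuned to approach the global optimum of every task if and only if $\int_1^\infty r^{-2}\log(1/\rho(r))\,dr=\infty$. Thus Gaussian kernels succeed, while Matérn-5/2 kernels can fail forever from the zero initialization. For the Gaussian kernel, the worst-case training time (step size times number of steps) to accuracy $\epsilon$ is $\exp\big(\Theta(\log^2(1/\epsilon)/\log\log(1/\epsilon))\big)$, and polylogarithmically many inducing points attain the upper bound. No kernel in the class improves the exponent by more than a constant factor.

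## 1 Introduction

Continuous attention averages a value function against a learned density (Martins et al., 2020). Moreno et al. (2021) proposed kernel deformed exponential families for this density. Their support can consist of several separate regions, and the rest of the data has no effect on the average. Moreno et al. proved that these densities can be normalized and can approximate continuous densities. They then trained them by backpropagation.

Approximation results do not say whether training finds the right regions, and there is a clear reason to doubt that it does. Both the forward and the backward pass read the value function only on the current support. A region that is dropped early sends no signal asking to be restored, however useful it would be.

This paper shows that the kernel decides the outcome. We work with smooth convex losses, value functions in the kernel's Hilbert space, fixed independent encodings and the radial kernels of Section 3. There are three contributions: 1) we give a necessary and sufficient spectral condition for regularized gradient descent to approach the best loss over *all* attention densities; 2) we determine the worst-case training time of the Gaussian kernel up to a constant in the exponent, show that it is quasi-polynomial, and show that no kernel in the class does better; 3) we show that the entropy penalty cannot be omitted, and that polylogarithmically many inducing points suffice. The upper bounds allow any convex body as the domain and any initialization of norm at most the reciprocal of the weight decay. The lower bounds hold on a ball, from uniform attention, for all constant hyperparameters in the range of Section 4.

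The positive result rests on unique continuation. With an entropy penalty, a small gradient forces a certain function to be almost constant on the support. For suitable kernels it must then be almost constant everywhere, which is the condition for global optimality. The negative results need control of a whole nonlinear trajectory, and we obtain it from two cones of score functions.

We first describe the model and the training rule. We then state the characterization, its two halves, and the version with inducing points. Limitations come last, and the proofs are in the appendices.

## 2 Related Work

**Sparse Attention.** Sparsemax is due to Martins and Astudillo (2016). Martins et al. (2020) extended it to continuous domains and derived the Jacobian that we use. Moreno et al. (2021) introduced kernel scores, and list the choice of the number of inducing points as future work. For discrete sparse maps, Tezekbayev et al. (2022) describe training in a neural tangent kernel regime, and Pu et al. (2026) discuss the lack of signal outside the support. We know of no earlier characterization of when backpropagation through a sparse continuous attention map converges globally.

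**Gradient Methods over Distributions.** The closest convergence theory concerns policy gradients. Agarwal et al. (2021) and Mei et al. (2020) prove global convergence for tabular softmax, and Li et al. (2021) show that it can take exponential time. Labbi et al. (2026) pair other tabular parametrizations with their matching regularizers, as we do with the Tsallis entropy. Chen et al. (2026) prove global convergence for entropy-regularized softmax policies beyond the tabular case. Softmax densities never vanish, so they do not face our obstruction. Hidden convexity arguments (Fatkhullin et al., 2023) assume a parametrization with a Lipschitz inverse, which ours lacks.

**Unique Continuation.** The logarithmic integral is classical (Koosis, 1988). We use a theorem of Beurling and an infinite convolution in the manner of Ingham (1934). Stable extrapolation by polynomials of limited degree is also a known idea (Demanet and Townsend, 2019). In Bayesian optimization, analyticity plays the opposite role to ours: expected improvement is consistent for Matérn-type kernels (Vazquez and Bect, 2010) and can fail for the Gaussian kernel (Yarotsky, 2013).

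Our additions are the reduction of global convergence to a continuation estimate, the converse, and the matching bounds on training time.

## 3 Continuous Attention Mechanisms

Let $S\subset\mathbb R^D$ be compact and convex with nonempty interior, and let $Q$ be the uniform law on $S$. Fix $1<\alpha\le2$ and put $s=1/(\alpha-1)\ge1$. A continuous score $f$ defines the density
$$p_f=\exp_{2-\alpha}(f-A_\alpha(f))=[u_f]_+^s,\qquad u_f=1+\frac{f-A_\alpha(f)}s,$$
where $A_\alpha(f)$ is the unique number for which $\int p_f\,dQ=1$. Sparsemax is the case $\alpha=2$. The Tsallis negative entropy is
$$\Omega(p)=\frac1{\alpha(\alpha-1)}\Big(\int p^\alpha dQ-1\Big)\ge0 .$$

Throughout, the kernel has the form
$$k(t,t')=\int_{\mathbb R^D}\cos(\xi\cdot(t-t'))\,\rho(|\xi|)\,d\xi,\qquad \rho\ge0\text{ nonincreasing},\quad\int\rho=1,\quad\int|\xi|^4\rho<\infty. \tag{1}$$
This covers Gaussian kernels, rational quadratic kernels, and Matérn kernels of order greater than 2. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $h(t)=\int e^{i\xi\cdot t}\hat h(\xi)d\xi$ with $\|h\|^2=\int|\hat h|^2/\rho<\infty$. Such a function is bounded by $\|h\|$ and is $C\|h\|$-Lipschitz.

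The letters $c,C$ denote positive constants that depend only on $S,k,\alpha$ and may change between lines. We write $\operatorname{osc}_Eh=\sup_Eh-\inf_Eh$.

A **task** has inputs $x=1,\dots,n$ and consists of:

1. Encodings $v_x\in\mathbb R^{n'}$ whose Gram matrix $\Gamma$ has its eigenvalues in $[\gamma,1]$, with $\gamma>0$.
2. Vector-valued value functions $V_x=(V_{x,o})_o$ with $V_{x,o}\in\mathcal H$ and $\sum_o\|V_{x,o}\|^2\le1$.
3. A convex loss $\ell$ of the $n$ context vectors. On the product of their unit balls, $\nabla\ell$ is 1-Lipschitz and has norm at most 1.

The loss of densities $p_1,\dots,p_n$ is $\mathcal L=\ell(\mathbb E_{p_1}V_1,\dots,\mathbb E_{p_n}V_n)$. Let $\mathcal L^*$ be its infimum over all $n$-tuples of probability densities. Several heads can be treated as extra inputs with orthogonal encodings.

As in Moreno et al., scores are linear in the encoding:
$$f_x(t)=\langle F,v_x\otimes\Phi(t)\rangle .$$
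Here $F$ is the trained parameter, and $\Phi$ is a $C$-Lipschitz map from $S$ into the unit ball of a Hilbert space. The **full model** has $\Phi(t)=k(t,\cdot)$. We call $\Phi$ **$\lambda$-accurate** if $|\langle\Phi(t),\Phi(t')\rangle-k(t,t')|\le\lambda$ on $S\times S$.

### 3.1 Training by Backpropagation

We add an entropy penalty $\mu\ge0$ and weight decay $\lambda\ge0$:
$$J(F)=\mathcal L(F)+\mu\sum_x\Omega(p_{f_x})+\frac\lambda2\|F\|^2 .$$
Put $w_f=u_f^{s-1}\mathbf 1\{u_f>0\}$ and $W_f=\int w_f\,dQ$. Jensen's inequality gives $W_f\le1$. A bar denotes the mean under $w_f\,dQ/W_f$. Let $g_x=\nabla_x\ell\cdot V_x\in\mathcal H$, so that $\sum_x\|g_x\|^2\le1$. The Jacobian of Martins et al. (2020) gives the gradient
$$G(F)=\lambda F+\sum_xv_x\otimes\int\Phi\,d\nu_x,\qquad d\nu_x=w_{f_x}(h_x-\bar h_x)\,dQ,\qquad h_x=g_x+\mu f_x. \tag{2}$$
Gradient descent is $F_{j+1}=F_j-\eta G(F_j)$. When $\alpha=2$, Eqn. 2 also defines the update at points where $J$ is not differentiable. Each $\nu_x$ lives on the current support.

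## 4 Trainability of Kernel Deformed Exponential Families

We first state the characterization, and then the upper and lower bounds from which it follows.

Take the full model, let $S$ be the unit ball (an interval for temporal data), and start from $F_0=0$. Call the hyperparameters **admissible** if $0<\eta\le1$ and $0\le\mu,\lambda\le\frac12$. For $0<\epsilon\le1$, define the **training time**
$$\mathsf T(\epsilon)=\inf_{\text{admissible }\eta,\mu,\lambda}\ \ \sup_{\text{tasks with }n/\gamma\le1/\epsilon}\ \ \inf\{\eta j:\mathcal L(F_j)\le\mathcal L^*+\epsilon\}.$$
Accuracy is measured in the unpenalized loss. Write
$$\Lambda(\epsilon)=\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)} .$$
With $\log(1/0)=\infty$, we call $k$ **quasi-analytic** if
$$\int_1^\infty\frac{\log(1/\rho(r))}{r^2}\,dr=\infty. \tag{3}$$

**Theorem 1.** *Let $1<\alpha\le2$ and let $k$ satisfy Eqn. 1.*

*(a) If $k$ is quasi-analytic, then $\mathsf T(\epsilon)<\infty$ for every $\epsilon$. Otherwise $\mathsf T(\epsilon)=\infty$ for all small $\epsilon$.*

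*(b) For every such kernel, $\mathsf T(\epsilon)\ge e^{c\Lambda(\epsilon)}$ for all small $\epsilon$.*

*(c) If $\rho(r)\le Ce^{-cr^\beta}$ for $r\ge1$ and some $\beta>1$, as for the Gaussian kernel, then $\mathsf T(\epsilon)\le e^{C\Lambda(\epsilon)}$ for all small $\epsilon$.*

*Proof.* Theorem 2 below gives $\mathsf T(\epsilon)\le1+\omega(\epsilon^{8D+8})^{-6(D+3)}$ for small $\epsilon$, and Proposition 1 bounds $\omega$ from below. Since $\mathsf T$ is nonincreasing, this proves the upper bounds. The lower bounds are Theorem 3(a) and (b). ∎

Gaussian and Matérn kernels both satisfy the hypotheses of the approximation theorem of Moreno et al. They fall on opposite sides of Eqn. 3.

### 4.1 Convergence Theory

We need to measure how flat a function can be on a small ball without being flat on $S$. Define
$$\omega(r)=\min\Big\{r,\ \inf\big\{\operatorname{osc}_{S\cap B(t,r)}h:\ t\in S,\ \|h\|\le1,\ \operatorname{osc}_Sh\ge r\big\}\Big\}.$$

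**Proposition 1.** *If $k$ is quasi-analytic, then $\omega(r)>0$ for all $r>0$. Under the hypothesis of Theorem 1(c), $\omega(r)\ge e^{-C\Lambda(r)}$ for all small $r$.*

*Proof.* See Appendix A.2. ∎

To see why this matters, take one input in the full model, with $v_1=1$, $\lambda=0$ and $\mu>0$. If $G=0$, then $0=\langle G,h\rangle=\int w_f(h-\bar h)^2dQ$, so $h=g+\mu f$ is constant on the support. For a quasi-analytic kernel it is then constant on $S$. Hence $p_f=p_{-g/\mu}$, which is the optimality condition for the penalized loss over all densities.

An algorithm only reaches approximate stationary points, and these could have enormous norm. The next result bounds the norm independently of $\lambda$, which makes the argument quantitative. From now on put
$$\mu=\epsilon^{4D+4},\qquad0<\lambda\le\omega(\mu^2)^{D+3}. \tag{4}$$

**Proposition 2.** *Let $k$ be quasi-analytic, let $\epsilon$ be below a suitable constant, and assume Eqn. 4. Let $\Phi$ be $\lambda$-accurate and let the task have $n/\gamma\le1/\epsilon$. Every $F$ with $\|G(F)\|\le\lambda^2$ satisfies*
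$$\|F\|\le\frac4{\mu\sqrt\gamma},\qquad\sup_{t:\,p_{f_x}(t)>0}g_x(t)\le\min_Sg_x+C\epsilon^3\ \text{ for all }x,\qquad J(F)\le\mathcal L^*+\frac\epsilon2 .$$
*The first two conclusions do not require convexity of $\ell$.*

*Proof.* See Appendix B.2. ∎

So every attended location is, to first order, almost as useful as the best location in $S$, including those that receive no attention.

**Theorem 2.** *Let $k$ be quasi-analytic, let $\epsilon$ be below a suitable constant, assume Eqn. 4, and use the full model. There is $\eta_0>0$, depending only on $\lambda,S,k,\alpha$, with the following property. For every task with $n/\gamma\le1/\epsilon$, every $0<\eta\le\eta_0$ and every $F_0$ with $\|F_0\|\le1/\lambda$,*
$$\mathcal L(F_j)\le\mathcal L^*+\epsilon\qquad\text{whenever }\eta j\ge\lambda^{-6}.$$
*This remains true if each gradient has an error of norm at most $\lambda^2/4$. One can take $\eta_0=\lambda^C$ if $\alpha<2$, and $\eta_0=e^{-C\log^2(1/\lambda)}$ if $\alpha=2$ and $k$ is Gaussian.*

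*Proof.* See Appendix B.4. ∎

### 4.2 Lower Bounds

The hard tasks are simple. A wide peak of the value function attracts the attention, and a narrow but higher peak is dropped before it has had any noticeable effect.

**Theorem 3.** *Let $S$ be the unit ball, and run gradient descent with exact gradients in the full model from $F_0=0$. In each statement below, the task has one input, a linear loss and a band-limited value function, and does not depend on the hyperparameters.*

*(a) If $k$ is not quasi-analytic, there is a task with $\mathcal L(F_j)\ge\mathcal L^*+c$ for all $j$ and all admissible hyperparameters.*

*(b) For every $k$ and all small $\epsilon$, there is a task with $\mathcal L(F_j)>\mathcal L^*+\epsilon$ for all admissible hyperparameters and all $j$ with $\eta j\le e^{c\Lambda(\epsilon)}$.*

*(c) For every $k$, there is a task with $\mathcal L(F_j)\ge\mathcal L^*+c$ for all $j$ and all admissible hyperparameters with $\mu=0$.*

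*Proof.* See Appendix C.4. ∎

Band-limited functions are analytic, so the failure in (a) is caused by the score kernel and not by rough data. Part (c) shows that Theorem 2 needs its entropy penalty.

### 4.3 Using Inducing Points for Continuous Attention

In practice a score is a finite sum of kernels, and its coefficients are trained directly. For the Gaussian kernel a small grid is enough.

**Lemma 1.** *Let $k(t,t')=e^{-|t-t'|^2/(2\sigma^2)}$. For small $\lambda$ there are $a>0$ and grid points $z_1,\dots,z_I\in\mathbb R^D$, with $I\le C\log^D(1/\lambda)$, such that $\Phi(t)=\big(ae^{-|t-z_i|^2/\sigma^2}\big)_{i\le I}$ is a $\lambda$-accurate feature map.*

**Corollary 1.** *Theorem 2 also holds for the features of Lemma 1. In particular, on tasks with $n/\gamma\le1/\epsilon$, Algorithm 1 reaches accuracy $\epsilon$ with $O(\Lambda(\epsilon)^D)$ inducing points in time $\eta j=e^{O(\Lambda(\epsilon))}$. The number of steps is $e^{O(\Lambda(\epsilon))}$ if $\alpha<2$, and $e^{O(\Lambda(\epsilon)^2)}$ if $\alpha=2$.*

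*Proof.* See Appendix B.5 for both statements. ∎

> **Algorithm 1: Training Sparse Gaussian Kernel Attention**
>
> **Choose** $\mu=\epsilon^{4D+4}$, $\lambda=e^{-C\Lambda(\epsilon)}$ with $C$ large, $\eta=\eta_0$, and the grid of Lemma 1.
>
> **Parameters** A matrix $F\in\mathbb R^{n'\times I}$, initialized with $\|F\|\le1/\lambda$.
>
> **Repeat** $\lceil\lambda^{-6}/\eta\rceil$ times:
>
> 1. **Forward pass.** Compute $f_x=v_x^TF\Phi$, the normalizers and the contexts.
> 2. **Backward pass.** Compute $G$ in Eqn. 2, with total numerical error at most $\lambda^2/4$.
> 3. **Update.** Set $F\leftarrow F-\eta G$.

## 5 Discussion

In the setting of Section 3, exact zeros in the attention density need not prevent global convergence. Quasi-analytic kernels carry information from the attended regions to the others, and every other kernel in the class can become trapped. This transfer is slow in the worst case: no kernel achieves polynomial time, and the Gaussian kernel achieves the best possible exponent up to a constant.

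### 5.1 Limitations and Future Work

The results concern the training loss, with the encoder, values and classifier held fixed. Linear independence of the encodings is an overparametrization assumption. We do not track how the constants depend on dimension or bandwidth, and we report no experiments. We train the canonical score $f$, whereas the implementation of Moreno et al. trains a rescaled score, which has different dynamics.

The lower bounds concern the full model with constant hyperparameters. They do not cover schedules, restarts, or methods that read the values outside the support. For $\alpha=2$ the bounds on $\eta j$ match, but those on the number of steps do not.

## A Proofs Related to Unique Continuation

### A.1 Level Sets

We use Beurling's theorem (Koosis, 1988, Chapter VII.B) in the following form. Let $\varsigma$ be a finite complex measure on $\mathbb R$ with
$$\int_1^\infty r^{-2}\log\frac1{|\varsigma|(\{|\xi|\ge r\})}\,dr=\infty .$$
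If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\varsigma=0$.

**Lemma 2.** *Let $k$ be quasi-analytic. If $h\in\mathcal H$ equals a constant $a$ on a set of positive measure, then $h\equiv a$.*

*Proof.* Monotonicity and the fourth moment give $\rho(r)\le Cr^{-D-4}$. For $r\ge1$ it follows that
$$\int_{|\xi|\ge r}\rho\le\rho(r)^{1/(D+4)}\int_{|\xi|\ge1}C|\xi|^{-D-3}d\xi\le C\rho(r)^{1/(D+4)} .$$
On any line, $h-a$ is the Fourier transform of a finite measure $\varsigma$ on $\mathbb R$. Cauchy–Schwarz gives $|\varsigma|(\{|\xi|\ge r\})\le C\|h\|\rho(r)^{1/(2D+8)}$. By Eqn. 3 and Beurling's theorem, every line that meets $Z=\{h=a\}$ in positive length lies in $Z$.

Fubini's theorem now gives $\mathbb R\times Z_1\subset Z$ for some $Z_1\subset\mathbb R^{D-1}$ of positive measure. Using the second coordinate direction gives $\mathbb R^2\times Z_2\subset Z$ with $Z_2$ of positive measure. After $D$ steps, $Z=\mathbb R^D$. ∎

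### A.2 Proof of Proposition 1

Closed balls of $\mathcal H$ are weakly compact and equi-Lipschitz, so their restrictions to $S$ are compact in $C(S)$. If $\omega(r)=0$, a limit of a minimizing sequence gives $h\in\mathcal H$ and $t\in S$ such that $h$ is constant on $S\cap B(t,r/2)$ and $\operatorname{osc}_Sh\ge r$. This contradicts Lemma 2.

Now assume the hypothesis of Theorem 1(c), and let $\|h\|\le1$. Every directional derivative of $h$ of order $m$ is bounded by
$$\Big(\int|\xi|^{2m}\rho\Big)^{1/2}\le C^m(m!)^{1/\beta}.$$
Suppose that $\operatorname{osc}_Sh\ge r$. Fix $t\in S$ and put $o=\operatorname{osc}_{S\cap B(t,r)}h$. Choose $t'\in S$ with $|h(t')-h(t)|\ge r/2$. If $|t'-t|\le r$, then $o\ge r/2$.

Otherwise, interpolate $h-h(t)$ at $m\ge2$ equally spaced nodes spanning the initial piece of length $r$ of the segment from $t$ to $t'$. At $t'$, the absolute values of the Lagrange polynomials sum to at most
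$$\sum_{i=0}^{m-1}\frac{\big((m-1)\operatorname{diam}(S)/r\big)^{m-1}}{i!\,(m-1-i)!}\le(C/r)^m .$$
The remainder formula therefore gives
$$r/2\le(C/r)^mo+C^m(m!)^{1/\beta-1}.$$
Take $m=\lceil C'\log(1/r)/\log\log(1/r)\rceil$ with $C'$ large. The last term is then at most $r/4$, so $o\ge(r/4)(r/C)^m\ge e^{-C\Lambda(r)}$. ∎

## B Proofs Related to Global Convergence

### B.1 Basic Estimates

By convexity, $Q(B(t,r))\ge c\min(r,1)^D$ for every $t\in S$.

**Lemma 3.** *For continuous $f,f'$ we have $s|u_f-u_{f'}|\le\operatorname{osc}_S(f-f')$. In particular $|u_f|\le1+2\|f\|_\infty$. If $f$ is $R$-Lipschitz with $R\ge1$, then*
$$1\le\max u_f\le CR^{D/(D+1)},\qquad\Omega(p_f)\le s\max u_f,$$
*and $w_f\ge2^{1-s}$ within distance $1/(2R)$ of a maximizer of $f$.*

*Proof.* Both densities integrate to 1, so $u_f-u_{f'}$ cannot have a constant strict sign. It thus has a zero and is bounded by its oscillation. Taking $f'=0$ gives the bound on $|u_f|$.

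Normalization gives $H:=\max u_f\ge1$. Within distance $H/(2R)$ of a maximizer we have $u_f\ge H/2$. This proves the claim about $w_f$. It also gives $1\ge cH^s\min(H/R,1)^D$, which yields the upper bound on $H$ because $s\ge1$. Finally, $p_f^\alpha=p_f[u_f]_+$ gives the bound on $\Omega$. ∎

### B.2 Proof of Proposition 2

We bound the parameter by an energy identity, replace the scores by elements of $\mathcal H$, and continue from the support to $S$. Note that $\gamma\ge\epsilon$, $n\le1/\epsilon$ and $\lambda\le\mu^{2D+6}$.

**Step 1: the norm bound.** Put
$$N=\|F\|,\qquad Y=G(F)-\lambda F,\qquad m_x=\int k(t,\cdot)\,d\nu_x(t),\qquad E=\sum_x\int w_{f_x}(h_x-\bar h_x)^2dQ .$$
Cauchy–Schwarz and $W_f\le1$ give $\sum_x|\nu_x|(S)^2\le E$. Also $\|Y\|\le\lambda(N+1)$ and $\|Y\|^2\ge\gamma\sum_x\|\int\Phi\,d\nu_x\|^2$. Since $\Phi$ is $\lambda$-accurate,
$$\sum_x\|m_x\|^2\le\lambda^2(N+1)^2/\gamma+\lambda E. \tag{5}$$
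Therefore
$$E=\sum_x\int h_x\,d\nu_x=\sum_x\langle g_x,m_x\rangle+\mu\langle F,Y\rangle\le\frac{\lambda(N+1)}{\sqrt\gamma}+\sqrt{\lambda E}+\mu\lambda N-\mu\lambda N^2 .$$
Using $\sqrt{\lambda E}\le(\lambda+E)/2$, we get $E/2+\mu\lambda N^2\le2\lambda(N+1)/\sqrt\gamma$. Treating $N\le1$ and $N>1$ separately gives
$$N\le\frac4{\mu\sqrt\gamma},\qquad E\le\frac{20\lambda}{\mu\gamma}. \tag{6}$$

**Step 2: passing to $\mathcal H$.** Let $\tilde f_x=-\lambda^{-1}\sum_{x'}\Gamma_{xx'}m_{x'}\in\mathcal H$. The rows of $\Gamma$ have Euclidean norm at most 1, and $F=(G-Y)/\lambda$. Accuracy of $\Phi$ and Eqns. 5–6 give
$$\sup_S|f_x-\tilde f_x|\le\lambda+\sqrt E,\qquad\|\tilde f_x\|^2\le\frac{(N+1)^2}\gamma+\frac E\lambda\le\frac{49}{(\mu\gamma)^2}.$$
Fix $x$, and put $h=\gamma(g_x+\mu\tilde f_x)/8$ and $a=\gamma\bar h_x/8$. Then
$$\|h\|\le1,\qquad\int w_{f_x}(h-a)^2dQ\le C\lambda/\mu. \tag{7}$$

**Step 3: continuation.** The score $f_x$ is $R$-Lipschitz with $R=C/(\mu\epsilon)$. Let $t_*$ maximize it, and put $r=\mu^2$ and $\omega=\omega(r)\le r$. For small $\epsilon$, Lemma 3 gives $w_{f_x}\ge c$ on $S\cap B(t_*,2r)$.

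Suppose that $\operatorname{osc}_Sh\ge r$. Then $|h-a|\ge\omega/2$ at some point of $S\cap B(t_*,r)$. Since $h$ is $C$-Lipschitz, $|h-a|\ge\omega/4$ within distance $c\omega\le r$ of that point. Eqns. 7 and 4 give
$$c\,\omega^{D+2}\le C\lambda/\mu\le C\mu\,\omega^{D+2},$$
which is false for small $\epsilon$. Hence $\operatorname{osc}_Sh<r$, and
$$\operatorname{osc}_Sh_x\le8\mu^2/\gamma+2\mu(\lambda+\sqrt E)\le\mu .$$

**Step 4: optimality.** If $u_{f_x}(t)>0$ and $t'\in S$, then $f_x(t')-f_x(t)\le s\max u_{f_x}$. By Lemma 3,
$$g_x(t)-g_x(t')\le\mu+\mu s\max u_{f_x}\le C\mu^{1/(D+1)}/\epsilon=C\epsilon^3 .$$
The same bound holds for $\mu\Omega(p_{f_x})$. By convexity, any densities $q_x$ satisfy
$$\mathcal L(F)-\mathcal L(q)\le\sum_x\int g_x(p_{f_x}-q_x)\,dQ\le Cn\epsilon^3 .$$
Finally, Eqn. 6 gives $\lambda N^2/2\le\epsilon^2$. Thus $J(F)\le\mathcal L^*+C\epsilon^2\le\mathcal L^*+\epsilon/2$. ∎

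### B.3 A Descent Inequality

For $\alpha<2$, put $\theta_R(\delta)=\delta^{\min(1,s-1)}$. For $\alpha=2$, put
$$\theta_R(\delta)=\delta+\sup\big\{Q(|u_f|\le2\delta):f=\langle z,\Phi(\cdot)\rangle,\ \|z\|\le R\big\}.$$

**Lemma 4.** *If $R\ge1$, $\|F\|\le R$ and $\delta=\|F'-F\|\le1$, then $\|G(F)\|\le5nR$ and*
$$J(F')\le J(F)+\langle G(F),F'-F\rangle+CnR^{2s}\,\delta\,\theta_R(\delta).$$

*Proof.* The first bound follows from $|\nu_x|(S)\le2(1+R)$.

Fix $x$ and drop it from the notation. Put $\Delta=f'-f$ and $a=A_\alpha(f')-A_\alpha(f)$. By Lemma 3, $|\Delta-a|=s|u'-u|\le2\delta$ and $|u|,|u'|\le CR$. With $[z]_+^0=\mathbf 1\{z>0\}$,
$$p'-p=\tilde w(\Delta-a),\qquad\tilde w=\int_0^1[u+\tau(u'-u)]_+^{s-1}d\tau,\qquad\|\tilde w-w\|_1\le CR^s\theta_R(\delta).$$
Integrating the first identity gives $W|\bar\Delta-a|\le CR^s\delta\theta_R(\delta)$. Consequently
$$\|p'-p\|_1\le CR^s\delta,\qquad\|p'-p-w(\Delta-\bar\Delta)\|_1\le CR^s\delta\theta_R(\delta). \tag{8}$$

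Smoothness of $\ell$ and convexity of $\Omega$ give
$$\mathcal L(F')-\mathcal L(F)\le\sum_x\Big(\int g_x(p'_x-p_x)\,dQ+\tfrac12\|p'_x-p_x\|_1^2\Big),$$
$$\Omega(p')-\Omega(p)\le\int s[u']_+(p'-p)\,dQ\le\int s[u]_+(p'-p)\,dQ+2\delta\|p'-p\|_1 .$$
The function $g+\mu s[u]_+$ is bounded by $CR$, and differs from $g+\mu f$ by a constant on $\{w>0\}$. Substitute Eqn. 8, add the weight decay term, and use $\delta\le\theta_R(\delta)$. ∎

**Lemma 5.** *Let $\alpha=2$ and $R\ge1$. In the full model with a quasi-analytic kernel, $\theta_R(\delta)\to0$ as $\delta\to0$. For the Gaussian kernel, in the full model or with the features of Lemma 1, $\theta_R(\delta)\le C\delta^{1/\log(CR)}$ for $\delta\le1$.*

*Proof.* If the first claim failed, compactness in $C(S)$ and Lemma 3 would give $f\in\mathcal H$ with $Q(u_f=0)>0$. By Lemma 2, $f$ would be constant. Then $u_f\equiv1$, a contradiction.

For the second claim we use Cartan's minimum modulus theorem (Levin, 1996, Lecture 11). Let $u$ be holomorphic on $|z|\le2eL$, with $|u(0)|\ge1$ and $|u|\le M$. For $0<\zeta<1$, the theorem gives $|u|\ge(\zeta/C)^{\log M}$ on $|z|\le L$, outside discs of total radius at most $\zeta L$. Here $C$ is absolute.

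In both Gaussian models $u_f$ is entire, and is bounded by $CR$ on any fixed bounded subset of $\mathbb C^D$. For the full model this follows from the Fourier representation. For the features it is shown in Appendix B.5. Apply Cartan's theorem with $L=\operatorname{diam}S$ to each line through a maximizer of $u_f$, and integrate in polar coordinates. ∎

### B.4 Proof of Theorem 2

Put $\Delta_j=J(F_j)-\mathcal L^*$. We have $\mathcal L(F_0)-\mathcal L^*\le2\sqrt n$, $n\le1/\lambda$ and $\mu n\le1$. Lemma 3 therefore gives $\Delta_0\le C_0/\lambda$ for a constant $C_0\ge1$. Since $\Omega\ge0$, any iterate with $\Delta_j\le C_0/\lambda$ has $\|F_j\|\le R:=\sqrt{2C_0}/\lambda$.

With the constant $C$ of Lemma 4, choose $\eta_0$ so that
$$6R\eta_0/\lambda\le1,\qquad C\lambda^{-1}R^{2s}\,\theta_R(6R\eta_0/\lambda)\le\lambda^2/4 .$$
The definition of $\theta_R$ and Lemma 5 show that this is possible, and give the stated values of $\eta_0$.

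Let $G=G(F_j)$, and let $\tilde G$ be the computed gradient. If $\|F_j\|\le R$, Lemma 4 gives
$$\Delta_{j+1}\le\Delta_j-\eta\langle G,\tilde G\rangle+\eta\lambda^2\|\tilde G\|/4 .$$
There are two cases.

- If $\|G\|>\lambda^2$, then $\|\tilde G-G\|\le\|G\|/4$, and so $\Delta_{j+1}\le\Delta_j-\eta\lambda^4/3$.
- If $\|G\|\le\lambda^2$, then Proposition 2 gives $\Delta_{j+1}\le\epsilon/2+2\lambda^4\le\epsilon$.

By induction, $\Delta_j\le\max\{C_0/\lambda-j\eta\lambda^4/3,\ \epsilon\}$ for all $j$. The right side equals $\epsilon$ once $\eta j\ge\lambda^{-6}$. Since $\mathcal L\le J$, the theorem follows. ∎

### B.5 Proof of Lemma 1 and Corollary 1

With $\bar t=(t+t')/2$ we have
$$e^{-|t-z|^2/\sigma^2}e^{-|t'-z|^2/\sigma^2}=k(t,t')\,e^{-2|z-\bar t|^2/\sigma^2}.$$
For a grid of spacing $\zeta$, Poisson summation gives
$$\Theta(t):=\sum_{z\in\zeta\mathbb Z^D}e^{-2|z-t|^2/\sigma^2}=\frac{(\pi\sigma^2/2)^{D/2}}{\zeta^D}\sum_{l\in\mathbb Z^D}e^{-\pi^2\sigma^2|l|^2/(2\zeta^2)}e^{2\pi il\cdot t/\zeta}.$$
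Take $\zeta=c/\sqrt{\log(1/\lambda)}$ and $a^2=1/\max\Theta\le C\zeta^D$. Then $1-\lambda/2\le a^2\Theta\le1$. Discarding the points with $|z|>C\sqrt{\log(1/\lambda)}$ lowers $a^2\Theta$ by at most $\lambda/2$ on $S$, and leaves at most $C\log^D(1/\lambda)$ points. This proves $\lambda$-accuracy and $\|\Phi\|\le1$.

The squared norm of the derivative of $\Phi$ is at most $C\zeta^D\sum_z|t-z|^2e^{-2|t-z|^2/\sigma^2}\le C$. This proves Lemma 1.

For real $t,t'$ we also have $\|\Phi(t+it')\|\le e^{|t'|^2/\sigma^2}$, which is the bound needed in Lemma 5. Appendix B.4 uses the features only through Proposition 2 and Lemmas 4–5, so it applies here. By Proposition 1, $\lambda=e^{-C\Lambda(\epsilon)}$ satisfies Eqn. 4 when $C$ is large. This proves Corollary 1. ∎

## C Proofs Related to the Lower Bounds

Here $S$ is the unit ball, $n=1$ and $v_1=1$, so the parameter is the score $f\in\mathcal H$. Given a radial $U\in\mathcal H$, put $N_U=\max(1,\|U\|)$, and take the task with $V=U/N_U$ and $\mathcal L=-\mathbb E_pV$. For bounded measurable $a$, define
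$$M_fa=\int k(t,\cdot)\,w_f(t)\,(a(t)-\bar a)\,dQ(t).$$
Then $\|M_fa\|\le2\|w_f\|_\infty\|a\|_{L^1(Q)}$. On $\mathcal H$, the operator $M_f$ is self-adjoint with spectrum in $[0,1]$.

In this appendix, $(\eta,\mu,\lambda)$ stands for the rescaled triple $(\eta/N_U,N_U\mu,N_U\lambda)$. With $M_j=M_{f_j}$, gradient descent becomes
$$f_{j+1}=f_j+\eta\,(M_jU-\mu M_jf_j-\lambda f_j),\qquad f_0=0. \tag{9}$$
All iterates are radial. We still have $\eta\le1$ and $\eta(\mu+\lambda)\le1$, so
$$\|(1-\eta\lambda)\mathrm{Id}-\eta\mu M_j\|\le1-\eta\lambda. \tag{10}$$

### C.1 Radial Scores

For a radial function $a$, write $a[y]$ for its value at $|t|^2=y$. For $y<y'$, put
$$\partial a(y,y')=\frac{a[y]-a[y']}{y'-y}.$$

Let $K_y$ be the average of $k(t,\cdot)$ over the sphere $|t|^2=y$. Then $\hat K_y(\xi)=\rho(|\xi|)\mathcal B(y|\xi|^2)$, where $\mathcal B(z)$ is the mean of $\cos(\sqrt z\,t_1)$ over the unit sphere. We have $\mathcal B\le1$, $|\mathcal B'|\le\frac12$ and $\mathcal B'(0)=-1/(2D)$. By the fourth moment condition and dominated convergence, $y\mapsto K_y$ is a $C^1$ map into $\mathcal H$. Hence
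$$d(y,y')=\frac{K_y-K_{y'}}{y'-y}$$
extends continuously to $[0,1]^2$. For radial $a\in\mathcal H$ we have $\partial a=\langle a,d\rangle$. Put
$$\kappa=d(0,0),\qquad C_1=1+\max\|d\|.$$

Writing a covariance as an integral over pairs gives, for radial $f$ and $a$,
$$M_fa=\int\partial a(y,y')\,d(y,y')\ \varpi_f(dy,dy'). \tag{11}$$
Here $\varpi_f$ is the image, under $(t,t')\mapsto(|t|^2,|t'|^2)$, of the measure
$$W_f^{-1}\,\mathbf 1\{|t|<|t'|\}\,(|t'|^2-|t|^2)^2\,w_f(t)w_f(t')\,Q(dt)Q(dt').$$
It is positive, and its total mass $|\varpi_f|$ is at most 1.

We measure how sharply $f$ peaks at the origin by
$$\Pi(f)=\min_{0\le y\le1}\langle f,d(0,y)\rangle,\qquad\text{so that}\qquad f[0]-f[y]\ge\Pi(f)\,y .$$
The functional $\Pi$ is superadditive, positively homogeneous and $C_1$-Lipschitz. Each $d(0,y)$ has a nonnegative Fourier transform, which is positive for small $\xi\ne0$. So $\langle d(0,y),d(0,y')\rangle>0$ on $[0,1]^2$. By compactness and uniform continuity, there are constants $c_0>0$ and $0<y_0\le\frac12$ with
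$$\Pi(\kappa)\ge2c_0,\qquad\Pi(d(y,y'))\ge c_0\quad\text{for }y\le y_0,\ y'\le1. \tag{12}$$
In particular $\partial\kappa(y,y')\ge c_0$ for $y\le y_0$. Define the cap
$$U_0[y]=\kappa[\min(y,y_0)].$$
Then $0\le\partial U_0\le C$. Moreover $\partial U_0=0$ if $y\ge y_0$, and $\partial U_0\ge c_0$ if $y'\le y_0$.

**Lemma 6.** *Let $f$ be radial and $b\ge0$, with $\|f\|\le C_1(1+b)$ and $\Pi(f)\ge c_0b-\frac12$. Then $\varpi_f(\{y'\le y_0\})\ge c(1+b)^{-2D-4}$. If also $c_0b\ge1$, then $p_f$ is supported in $\{|t|^2\le C_2b^{-1/(D+1)}\}$ for a constant $C_2$.*

*Proof.* We have $u_f[0]\ge\max u_f-\frac12\ge\frac12$. So $w_f\ge c$ on a ball of radius $c/(1+b)\le\sqrt{y_0}$ about the origin. Integrating over pairs in this ball gives the first claim.

If $c_0b\ge1$, then $u_f[y]\le u_f[0]-c_0by/(2s)$. Lemma 3 gives $u_f[0]\le Cb^{D/(D+1)}$, and the second claim follows. ∎

### C.2 The Hard Value Functions

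Put $L=\lceil2/y_0\rceil$ and $y_1=4^{-L}/2\le y_0/2$. For radial $\kappa',\phi\in\mathcal H$, write $\vartheta(z)=\max_{y\le z}\big|\frac d{dy}\phi[y]\big|$. We call $U=\kappa'+\phi$ a **$\delta$-decoy** if
$$\|\kappa'-\kappa\|\le\delta,\qquad\phi[0]=0,\qquad\vartheta(y_1)\le\delta,\qquad\|U-U_0\|_{L^1(Q)}\le\delta,$$
and
$$U[1]-U[y]\ge2(1-y)\quad\text{for }0\le y\le1. \tag{13}$$
A decoy resembles the cap on average and resembles $\kappa$ near the origin. Its maximum, however, is on the boundary.

**Lemma 7.** *Let $0<\delta\le1$.*

*(a) For all $m\ge m_0(\delta)$ there is a band-limited $\delta$-decoy with $\|U\|\le m^{Cm}$ and $\vartheta(z)\le\delta(z/y_1)^m$ for $z\le y_1$.*

*(b) If $k$ is not quasi-analytic, there is a band-limited $\delta$-decoy with $\vartheta(y_1)=0$.*

*Proof.* We build a target profile and then approximate it in two ways.

**The target.** Approximate $U_0-\kappa$ uniformly within $\delta/4$ by a $C^1$ function of $y$ that vanishes on $[0,y_0]$. Let $H$ be the Lipschitz constant of its sum with $\kappa$. Add $(H+4)[2y-1]_+^N$ with $N$ large, and note that $[2y-1]_+^N\le y$. The result $\phi_0\in C^1[0,1]$ vanishes on $[0,y_0]$. The function $\kappa+\phi_0$ is within $\delta/2$ of $U_0$ in $L^1(Q)$, and satisfies Eqn. 13 with 4 in place of 2.

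It suffices to find a radial $\phi\in\mathcal H$ with $\phi[0]=0$, with the required bounds on $\vartheta$ and the norm, and with
$$\max_{[0,1]}|\phi-\phi_0|\le\delta/4,\qquad\max_{[y_0,1]}\Big|\frac d{dy}(\phi-\phi_0)\Big|\le\delta/4. \tag{14}$$
Indeed, $\kappa+\phi$ then satisfies Eqn. 13 with 3 in place of 2, and is within $3\delta/4$ of $U_0$ in $L^1(Q)$. Truncating its Fourier transform to a large ball changes it by arbitrarily little in $\mathcal H$, and we absorb this change into $\kappa'$. Eqn. 13 survives because $|\partial a|\le C_1\|a\|$.

**Part (a).** Fix a polynomial $q$ within $\delta/8$ of $\phi_0$ in $C^1[0,1]$. Define the polynomial $\chi_m(y)=P(\mathrm{Bin}(Lm,y)>m)$. Its derivative is $Lm\,P(\mathrm{Bin}(Lm-1,y)=m)$, so on $[0,1]$
$$0\le\chi_m\le1,\qquad\chi_m(y)\le(4^Ly)^m,\qquad0\le\chi_m'(y)\le(4^Ly)^m .$$
Since $Ly_0\ge2$, the Chernoff bound gives $\chi_m\to1$ in $C^1[y_0,1]$.

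Fix $\xi_0>0$ with $\rho(\xi_0)>0$. Let $\psi$ be the characteristic function of the uniform law on $B(0,\xi_0)$, so that $|\psi(t)|\le\min(1,C/|t|)$. Put $N_m=2(Lm+\deg q)+D+1$ and
$$\psi_m(t)=\psi(t/N_m)^{N_m},\qquad\phi(t)=\chi_m(|t|^2)\,q(|t|^2)\,\psi_m(t).$$
If $X$ is the mean of $N_m$ independent draws from that uniform law, then $\psi_m[y]=\mathbb E\,\mathcal B(y|X|^2)$. Its derivative in $y$ is at most $\xi_0^2/N_m$ in absolute value, so $\psi_m\to1$ in $C^1[0,1]$.

On $[0,y_0]$ we have $|\phi|\le|q|\le\delta/8$. Thus Eqn. 14 holds for large $m$. Also $\phi[0]=0$, and for large $m$
$$\vartheta(z)\le C_q(4^Lz)^m=C_q2^{-m}(z/y_1)^m\le\delta(z/y_1)^m,$$
where $C_q$ depends on $q$.

For the norm, use $|\chi_m(y)|\le(1+2y)^{Lm}$ for $y\ge0$, and $|\psi_m(t)|\le(CN_m)^{N_m}(1+|t|)^{-N_m}$. These give $\|\phi\|_{L^2(\mathbb R^D)}\le m^{Cm}$ for large $m$. The Fourier transform of $\phi$ is supported in $B(0,\xi_0)$, where $\rho\ge\rho(\xi_0)$. Hence $\|\phi\|\le m^{Cm}$.

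**Part (b).** The integral in Eqn. 3 converges and $\rho$ is monotone. So $\rho>0$ everywhere, and the integers
$$n_i=iD+\lceil\log^+(1/\rho(2^{i+1}))\rceil$$
satisfy $\sum_in_i2^{-i}<\infty$.

For each $i\ge i_0$, take $n_i$ independent uniform vectors in $B(0,C2^{-i})$. Choose $C$ so that their characteristic functions have modulus at most $1/e$ for $|\xi|\ge2^i$. Let $X$ be the sum of all these vectors. Then $\sup|X|\to0$ as $i_0\to\infty$.

Extend $\phi_0$ to a compactly supported $C^1$ function on $[0,\infty)$, and put $\phi(t)=\mathbb E\,\phi_0(|t-X|^2)$. For $i\ge i_0$ we have $|\hat\phi|^2/\rho=O(e^{-2iD})$ on the shell $2^i\le|\xi|<2^{i+1}$, so $\phi\in\mathcal H$. For large $i_0$, Eqn. 14 holds and $\phi$ vanishes for $|t|^2\le y_1$. ∎

### C.3 The Trajectory

**Lemma 8.** *There are constants $\delta>0$ and $B_0$ with the following property. Let $U$ be a $\delta$-decoy, $B\ge B_0$, and $\mu,\lambda\le B^{-2D-6}$. Then $C_2B^{-1/(D+1)}\le y_1$. With $\vartheta_*=\vartheta(C_2B^{-1/(D+1)})$, the iterates of Eqn. 9 satisfy*
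$$\mathbb E_{p_{f_j}}U\le U[1]-1$$
*whenever $\eta j\vartheta_*\le1$. If $\mu=0$, this holds for every $j$.*

*Proof.* In a first phase the cap drives the score into a narrow cone around $\kappa$. In a second phase the score stays in that cone. By Eqn. 13, it suffices to prove $\mathbb E_{p_{f_j}}U\le U[0]+1$.

Put $c_1=\min(1,c_0)/(2C_1)$. Fix $B_1\ge\max(1/c_0,2C_1/c_1)$ so large that $z_1=C_2B_1^{-1/(D+1)}\le y_1$ and
$$\|d(y,y')-\kappa\|\le c_1/8\quad\text{on }[0,z_1]^2. \tag{15}$$
We will choose a large constant $\tau\ge2$, then a small $\delta\le c_1/8$, and finally a large $B_0\ge B_1$.

**Phase 1.** Let $j_1=\lfloor\tau/\eta\rfloor$. For $j\le j_1$, define
$$a_j=\int\partial U_0\,d\varpi_{f_j}\in[0,C],\qquad b_j=\eta\sum_{i<j}a_i,\qquad P_j=\eta\sum_{i<j}M_iU_0 .$$
Eqns. 11–12 give $\|P_j\|\le C_1b_j\le C\tau$ and $\Pi(P_j)\ge c_0b_j$.

We claim that $\|f_j-P_j\|\le1/(2C_1)$ for $j\le j_1$. While this holds, we have $\|f_j\|\le C\tau$, and both $w_{f_j}$ and $p_{f_j}$ are at most $C\tau^s$. One step then changes $f_j-P_j$ by
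$$\eta\,\|M_j(U-U_0)-\mu M_jf_j-\lambda f_j\|\le C\eta\tau^s(\delta+\mu+\lambda).$$
The claim follows by induction, once $\delta$ and $1/B_0$ are small in terms of $\tau$.

Lemma 6 therefore applies with $b=b_j$, and gives $a_j\ge c(1+b_j)^{-2D-4}$. Summing over $j<j_1$,
$$b_{j_1}(1+b_{j_1})^{2D+4}\ge c(\tau-1).$$
If $b_i\ge B_1$, then Lemma 6 and Eqn. 15 give $\|M_iU_0-a_i\kappa\|\le c_1a_i/8$. The remaining steps have $\sum\eta a_i\le B_1+C$. Hence
$$\|f_{j_1}-b_{j_1}\kappa\|\le c_1b_{j_1}/8+C(B_1+1).$$
The constants in the last two displays do not depend on $\tau$. We fix $\tau$ so large that they force $b_{j_1}\ge B_1$ and $\|f_{j_1}-b_{j_1}\kappa\|\le c_1b_{j_1}/4$. For large $B_0$ we then have
$$b_{j_1}\ge B_1,\qquad\mu b_{j_1}\le1,\qquad\|f_{j_1}-b_{j_1}\kappa'\|\le c_1b_{j_1}/2 .$$
Throughout this phase, $\mathbb E_{p_{f_j}}U\le\kappa[0]+C\tau^s\delta\le U[0]+1$ if $\delta$ is small.

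**Phase 2.** For $j\ge j_1$ with $\eta j\vartheta_*\le1$, we maintain a decomposition
$$f_j=b_j\kappa'+e_j,\qquad b_j\ge B_1,\qquad\mu b_j\le1,\qquad\|e_j\|\le c_1b_j/2+C_1\eta j\vartheta_*. \tag{16}$$
Assume it at step $j$. The choice of $B_1$ gives $\|e_j\|\le c_1b_j$, so $\|f_j\|\le C_1b_j$ and $\Pi(f_j)\ge c_0b_j$. By Lemma 6, the support lies in $\{|t|^2\le C_2b_j^{-1/(D+1)}\}\subset\{|t|^2\le z_1\}$. On that set $\partial\kappa'\ge c_0/2$ and $|\phi|\le\delta$, so $U\le U[0]+1$. It remains to propagate Eqn. 16.

Now define $a_j=\int\partial\kappa'\,d\varpi_{f_j}$. Then
$$cb_j^{-2D-4}\le c_0|\varpi_{f_j}|/2\le a_j\le C .$$
For small $\delta$, Eqns. 11 and 15 give
$$M_j\kappa'=a_j\kappa'+r_j,\qquad\|r_j\|\le c_1a_j/4,\qquad\|M_j\phi\|\le C_1\delta|\varpi_{f_j}|\le c_1a_j/8. \tag{17}$$
If $b_j\ge B$, we also have $\|M_j\phi\|\le C_1\vartheta_*$. By Eqn. 9 we may take
$$b_{j+1}=(1-\eta\lambda)b_j+\eta(1-\mu b_j)a_j,$$
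$$e_{j+1}=\big((1-\eta\lambda)\mathrm{Id}-\eta\mu M_j\big)e_j+\eta(1-\mu b_j)r_j+\eta M_j\phi .$$
For large $B_0$, we get $1-\mu b_{j+1}\ge(1-\mu b_j)(1-\eta\mu a_j)\ge0$. There are two cases.

- If $b_j\le2B$, then $1-\mu b_j\ge\frac12$ and $a_j/2\ge cB^{-2D-4}\ge\lambda b_j$. So $b_{j+1}\ge b_j$. Eqn. 17 gives $\|M_j\phi\|\le c_1(1-\mu b_j)a_j/4$.
- If $b_j>2B$, then $b_{j+1}\ge b_j/2\ge B_1$, and $\|M_j\phi\|\le C_1\vartheta_*$.

In both cases, Eqn. 10 yields
$$\|e_{j+1}\|\le(1-\eta\lambda)\|e_j\|+\frac{c_1}2\eta(1-\mu b_j)a_j+C_1\eta\vartheta_*\le\frac{c_1}2b_{j+1}+C_1\eta(j+1)\vartheta_* .$$
This is Eqn. 16 at step $j+1$.

If $\mu=0$, Eqn. 17 gives $\|M_j\phi\|\le c_1(1-\mu b_j)a_j/4$ in both cases. The term with $\vartheta_*$ can then be dropped from Eqn. 16, and the induction continues for all $j$. ∎

### C.4 Proof of Theorem 3

Fix $\delta$ and $B_0$ from Lemma 8. Let $U$ be a $\delta$-decoy, let $B\ge B_0$, and put $\mu_*=B^{-2D-6}$. By Eqn. 13,
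$$\mathcal L(f_j)-\mathcal L^*=\big(U[1]-\mathbb E_{p_{f_j}}U\big)/N_U .$$

First suppose that $\max(\mu,\lambda)>\mu_*$. If $\lambda>\mu_*$, Eqn. 10 gives
$$\|f_{j+1}\|\le(1-\eta\lambda)\|f_j\|+\eta\|U\|.$$
If $\mu>\mu_*$, it gives
$$\|f_{j+1}-U/\mu\|\le(1-\eta\lambda)\|f_j-U/\mu\|+\eta\lambda\|U/\mu\|.$$
In either case $\|f_j\|\le R:=2N_U/\mu_*$ for all $j$, and so $p_{f_j}\le CR^s$. Since $Q(1-|t|^2\le z)\le Dz$, at least half of the attention mass has $1-|t|^2\ge cR^{-s}$. Eqn. 13 then gives $U[1]-\mathbb E_{p_{f_j}}U\ge cR^{-s}$.

If $\max(\mu,\lambda)\le\mu_*$, Lemma 8 applies. The rescaled step size is at most the original one. So, for all admissible hyperparameters and in the original units,
$$\mathcal L(f_j)-\mathcal L^*\ge c\,N_U^{-s-1}B^{-(2D+6)s}\qquad\text{if }\eta j\vartheta_*\le1\text{ or }\mu=0. \tag{18}$$

For part (a), use the decoy of Lemma 7(b) and $B=B_0$. Then $\vartheta_*=0$, so Eqn. 18 holds for every $j$.

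For part (c), use the decoy of Lemma 7(a) with $m=m_0(\delta)$, and $B=B_0$.

For part (b), use the decoy of Lemma 7(a) with $m$ large, and $B=m^m$. The right side of Eqn. 18 is at least $m^{-C'm}$ for a constant $C'$, while
$$\vartheta_*\le\big(Cm^{-m/(D+1)}\big)^m\le e^{-cm^2\log m}.$$
Let $m$ be the largest integer with $m^{-C'm}>\epsilon$. For small $\epsilon$ we have $m\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$, and so $m^2\log m\ge c\Lambda(\epsilon)$. Thus $\mathcal L(f_j)>\mathcal L^*+\epsilon$ whenever $\eta j\le e^{c\Lambda(\epsilon)}$. ∎
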